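# Maximum-Likelihood Adaptation of Smooth Flow Proposals on Compact Parameter Sets: A Law of Large Numbers without Diminishing Adaptation or Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for independent Metropolis-Hastings samplers that train a normalizing flow on their own output usually assume diminishing adaptation and containment. We prove a law of large numbers that assumes neither, for a flow refitted by maximum likelihood at every step. It holds for every positive target density on $\mathbb R^d$ and every smooth flow with a compact parameter set, polynomially bounded log-density derivatives and rapidly decaying tails, provided that the optimization error in the total log-likelihood tends to zero. The flow may be misspecified, its importance weights unbounded and its optimum non-unique.

The law of the state converges in total variation along times of density one. It converges along all times if the log-density has a target-integrable envelope and the best-fitting density is unique. The condition on the optimization error is sharp: a bounded error can bias the sampler forever.

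The proof uses the fact that updating a running sum erases no information. The same fact gives, for general kernels with a common $L^2$ gap and a warm start, a concentration inequality for every measurable adaptation rule based on finitely many running sums of bounded statistics, if the sums are lattice-valued or randomly offset.

## 1 INTRODUCTION

The information needed to tune a Markov chain Monte Carlo (MCMC) sampler is usually found in its own output. Feeding that output back carries a risk. Even if every available transition kernel preserves the target, a sampler that chooses among them by inspecting its past may converge to another distribution.

For the independent Metropolis-Hastings sampler, the object being tuned is an entire proposal density. Normalizing flows suit this role because they are flexible and can be both sampled and evaluated. Brofos, Gabrié, Brubaker and Lederman (2022) study a sampler whose flow is trained on the log-likelihood of its past states, which they call the *pseudo-likelihood*. They obtain ergodicity from the two conditions of Roberts and Rosenthal (2007). The first, diminishing adaptation, is imposed by slowing the training down. The second, containment, is deduced from an assumed bound on the ratio of the target to the proposal.

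Neither condition is evident for a flow that is simply refitted. One new observation can move the maximizer of a non-concave likelihood a long way, and the density ratio is unbounded whenever the target has heavier tails than the flow. Appealing to the consistency of maximum likelihood would be circular, because that presupposes a law of large numbers for the training data. We therefore ask: *does a sampler that always proposes from the best fit to its own history compute the right answer?*

Our main result, Theorem 4.7, says that it does, for every positive target density and every smooth, light-tailed flow on a compact parameter set (Definition 4.5). The fit must maximize the total log-likelihood up to an error $o(1)$. Theorem 5.1 shows that an error $O(1)$ can produce permanent bias, even with bounded weights. In terms of the *average* log-likelihood the threshold thus lies between $o(1/n)$ and $O(1/n)$, so the result cannot be explained by the slow change of the empirical distribution alone.

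The explanation is a conservation law. Suppose the kernel is chosen as a function of a running sum $U_n=\sum_{i\le n}T(X_i)$. Moving the state with the sum held fixed preserves the product of the target and Lebesgue measure. So does the shear $(x,u)\mapsto(x,u+T(x))$. The adaptive algorithm therefore preserves this product measure, however irregularly the kernel depends on the sum. Theorem 4.2 turns this observation into a concentration inequality. To apply it to flows, we show that their likelihood is nearly a function of a small number of running sums.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the positive results and Section 5 the counterexample. The appendices contain the proofs.

## 2 PRELIMINARIES

The target is a probability measure $\Pi$ on $\mathcal X$. We write $\Pi(f)=\int f\,d\Pi$, use $\|\cdot\|$ for the norm of $L^2(\Pi)$, and set $\|\nu\|_{\rm TV}=\sup_{|f|\le1}|\nu(f)|$. All sets and functions are measurable, and families of kernels are jointly measurable.

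### 2.1 Transition Kernels

For a set $C$ with $\Pi(C)>0$, let $V_C(g)=\min_{a\in\mathbb R}\int_C(g-a)^2\,d\Pi$.

**Definition 2.1.** A $\Pi$-invariant kernel $K$ has *gap $\gamma\in(0,1]$ on $C$* if
$$\|Kg\|^2\le\|g\|^2-\gamma V_C(g)\qquad\text{for all }g\in L^2(\Pi).$$
When $C=\mathcal X$ we say that $K$ has gap $\gamma$.

Any kernel whose norm on mean-zero functions is at most $1-\gamma$ has gap $\gamma$. Reversibility is not required.

**Lemma 2.2.** *If $K$ is $\Pi$-invariant and $K(x,dy)\ge c\,\Pi(dy)$ for $x,y\in C$, with $c>0$, then $K$ has gap $c\,\Pi(C)$ on $C$.*

Appendix A contains the proof.

### 2.2 Independent Metropolis-Hastings

Let $\Pi$ have a density $\pi$ on $\mathbb R^d$ with $0<\pi<\infty$ everywhere. Let $q_\theta$, $\theta\in\mathcal Y$, be proposal densities, and put $v_\theta=q_\theta/\pi$. From the state $x$, the sampler draws $y\sim q_\theta$ and accepts it with probability $\min\{1,v_\theta(x)/v_\theta(y)\}$. Its kernel is
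$$K_\theta(x,dy)=\min\{v_\theta(x),v_\theta(y)\}\,\Pi(dy)+(1-a_\theta(x))\,\delta_x(dy),\tag{1}$$
where $a_\theta(x)=\int\min\{v_\theta(x),v_\theta(y)\}\,\Pi(dy)$. This kernel preserves $\Pi$. If $\pi\le Mq_\theta$, it has gap $1/M$.

### 2.3 Adaptive Transition Kernels

Let $\mathcal F_n$ contain everything generated up to time $n$, including the parameter $\Theta_n$. Given $\mathcal F_n$, an adaptive sampler draws $X_{n+1}$ from $K_{\Theta_n}(X_n,\cdot)$. Let $G^n$ be the law of $X_n$.

**Definition 2.3.** The sampler is *ergodic* if $\|G^n-\Pi\|_{\rm TV}\to0$. It is *ergodic in mean* if $N^{-1}\sum_{n=1}^N\|G^n-\Pi\|_{\rm TV}\to0$.

Ergodicity in mean is equivalent to convergence in total variation along a set of times of density one.

*Diminishing adaptation* means that $\sup_x\|K_{\Theta_{n+1}}(x,\cdot)-K_{\Theta_n}(x,\cdot)\|_{\rm TV}\to0$ in probability. *Containment* means that, at each fixed accuracy, the mixing times of $K_{\Theta_n}$ started from $X_n$ are bounded in probability.

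## 3 RELATED WORK

Training a proposal on the chain's own states goes back at least to Andrieu and Moulines (2006). It was developed for variational inference by Naesseth et al. (2020) and for flows by Gabrié et al. (2022). Parno and Marzouk (2018) refit a transport map to the history and prove ergodicity using a convex objective, derivative constraints on the map and tail conditions on the target. The review of Gabrié (2026) describes vanishing adaptation as the usual requirement for convergence of these methods.

The general theory also controls how much consecutive kernels differ; see Roberts and Rosenthal (2007), Laitinen and Vihola (2024) and Chotard (2026). Large changes are permitted if they become increasingly rare (Chimisov et al., 2018; Hofstadler and Rudolf, 2026, who also treat flows) or occur at regeneration times (Gilks et al., 1998). Holden et al. (2009) allow persistent adaptation of an independence sampler by withholding the current state from the training data, under a Doeblin condition. In our main theorem the flow is refitted at every step, the current state is part of the data, and no global minorization is assumed. We know of no earlier law of large numbers in this setting, or for arbitrary measurable rules based on running sums.

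Three ideas come from elsewhere. That a controller must erase or fill memory to hold a system out of equilibrium is due to Landauer (1961) and Bennett (1982). Product invariant measures for a process and its running integrals occur in the study of self-repelling diffusions (Benaïm and Gauthier, 2017). Bounding exponential moments by norms of tilted operators is the standard route to concentration for non-adaptive chains (Lezaud, 1998; León and Perron, 2004).

## 4 ANALYTICAL APPARATUS

We first treat general kernels selected through a memory, and then flows fitted by maximum pseudo-likelihood.

### 4.1 Adaptations through a Memory

Let $(\mathcal U,m)$ be a $\sigma$-finite measure space. Consider the sampler
$$X_{n+1}\sim K_{n,U_n}(X_n,\cdot),\qquad U_{n+1}=\Psi_n(U_n,X_{n+1}).\tag{2}$$
No continuity of $u\mapsto K_{n,u}$ is assumed.

**Definition 4.1.** The update $\Psi_n$ *erases at most $\lambda_n\ge0$* if, for every $x\in\mathcal X$ and $D\subset\mathcal U$,
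$$m\{u:\Psi_n(u,x)\in D\}\le e^{\lambda_n}m(D).$$

**Theorem 4.2.** *Suppose that every $K_{n,u}$ is $\Pi$-invariant with gap $\gamma$, that $\Psi_n$ erases at most $\lambda_n$, and that $(X_0,U_0)$ has density at most $B$ with respect to $\Pi\otimes m$. Let $|f_n|\le1$ and $\Pi(f_n)=0$. Then, for every $D\subset\mathcal U$ and $\varepsilon\in(0,1]$,*
$$\Pr\left[\Big|\frac1N\sum_{n=1}^Nf_n(X_n)\Big|\ge\varepsilon,\ U_N\in D\right]\le2\sqrt{B\,m(D)}\,\exp\left(\frac12\sum_{n<N}\lambda_n-\frac{\gamma N\varepsilon^2}{16}\right).$$
*If $U_N\in D_N$ almost surely, for deterministic sets with $m(D_N)\le e^{o(N)}$, then almost surely*
$$\limsup_N\Big|\frac1N\sum_{n=1}^Nf_n(X_n)\Big|^2\le\frac8\gamma\,\limsup_N\frac1N\sum_{n<N}\lambda_n.$$

Under these assumptions, persistent bias requires either a positive rate of erasure or an exponentially growing memory volume. Running sums have neither.

**Corollary 4.3 (running sums).** *Let the kernels be as in Theorem 4.2, and let $X_0$ have density at most $B$ with respect to $\Pi$. Let $T:\mathcal X\to[-\tau,\tau]^p$ and $U_n=U_0+\sum_{i=1}^nT(X_i)$. Assume either that $T$ takes values in $h\mathbb Z^p$ and $U_0=0$, or that $U_0$ is independent of $X_0$ and uniform on $[0,h]^p$. Then, for $f_n$ and $\varepsilon$ as above,*
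$$\Pr\left[\Big|\frac1N\sum_{n=1}^Nf_n(X_n)\Big|\ge\varepsilon\right]\le2\sqrt B\,\Big(1+\frac{2\tau N}h\Big)^{p/2}e^{-\gamma N\varepsilon^2/16}.$$
*The sampler is ergodic in mean and obeys the strong law for bounded functions.*

**Example 1.** Choose between two distinct kernels with gap $\gamma$ according to the parity of the number of visits to a set of positive target probability. The kernel then changes a positive fraction of the time, in direct response to the current state, so diminishing adaptation fails. From a warm start, averages of bounded functions nevertheless have error $O(\sqrt{\log N/N})$ almost surely.

**Corollary 4.4 (online gradient steps).** *Let $K_\theta$, $\theta\in\mathbb R^p$, be $\Pi$-invariant with gap $\gamma$. Let $\Theta_{n+1}=\Theta_n+\alpha_nH(\Theta_n,X_{n+1})$, where $H$ is bounded and $\kappa$-Lipschitz in $\theta$, and $0\le\alpha_n\le1/(2\kappa)$. Let $X_0$ have bounded density with respect to $\Pi$, and let $\Theta_0$ be independent of $X_0$ and uniform on a cube. If $|f|\le1$ and $\Pi(f)=0$, then almost surely*
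$$\limsup_N\Big|\frac1N\sum_{n=1}^Nf(X_n)\Big|^2\le\frac{16p\kappa}{\gamma}\limsup_n\alpha_n.$$

Vanishing step sizes therefore give the strong law even when $\theta\mapsto K_\theta$ is merely measurable. These three results are proved in Appendix A.

### 4.2 Pseudo-Likelihood Adaptations

We return to the kernels (1). From here on no common gap or warm start is assumed unless stated.

**Definition 4.5.** A family of densities $q_\theta(x)=e^{\ell(\theta,x)}$, $\theta\in\mathcal Y$, is a *regular flow* if:

1. $\mathcal Y\subset\mathbb R^p$ is compact and $\ell$ is $C^\infty$ on $\mathbb R^p\times\mathbb R^d$;
2. $\ell$ and each of its partial derivatives in $\theta$ are bounded in absolute value by polynomials in $|x|$, locally uniformly in $\theta$;
3. the envelope $\bar q=\max_{\theta\in\mathcal Y}q_\theta$ satisfies $\int(1+|x|)^k\bar q(x)\,dx<\infty$ for every $k$.

These conditions do not involve the target.

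**Example 2.** Consider a RealNVP flow of any depth, with a Gaussian base, conditioner networks with $\tanh$ hidden layers, and weights in a compact set. Its shifts and log-scales are bounded, so $\bar q(x)\le Ce^{-c|x|^2}$. The chain rule gives condition 2. This flow is therefore regular. So is a Gaussian affine flow whose mean and log-Cholesky parameters lie in a compact set.

**Definition 4.6.** Fix $X_0=x_0$, a continuous function $L_0$ on $\mathcal Y$, and numbers $\eta_n\ge0$. Put
$$L_n(\theta)=L_0(\theta)+\sum_{i=1}^n\ell(\theta,X_i).$$
An *$\eta$-maximizer* of $L_n$ is a point $\theta\in\mathcal Y$ with $L_n(\theta)\ge\max_{\mathcal Y}L_n-\eta$. A *pseudo-likelihood sampler with tolerances $(\eta_n)$* is any adaptive sampler with kernels (1) in which $\Theta_n$ is an $\eta_n$-maximizer of $L_n$ for every $n$.

Repeated states are counted with multiplicity. The function $L_0$ can hold the term $\ell(\theta,x_0)$, a fixed penalty or initial training data. The choice among $\eta_n$-maximizers may depend on the whole past, including the current state.

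**Theorem 4.7.** *Let $\pi$ be any probability density on $\mathbb R^d$ with $0<\pi<\infty$. Consider a pseudo-likelihood sampler with a regular flow, tolerances $\eta_n\to0$, and any starting point.*

1. *The sampler is ergodic in mean, and for every $\Pi$-integrable $f:\mathbb R^d\to\mathbb R$,*
$$\mathbb E\Big|\frac1N\sum_{n=1}^Nf(X_n)-\Pi(f)\Big|\longrightarrow0.$$
2. *Suppose that*
$$\int\max_{\theta\in\mathcal Y}|\ell(\theta,x)|\,\Pi(dx)<\infty.\tag{3}$$
*Then $N^{-1}\sum_{n=1}^Nf(X_n)\to\Pi(f)$ almost surely for every bounded $f$.*
3. *If (3) holds and all maximizers of $\theta\mapsto\Pi(\ell(\theta,\cdot))$ on $\mathcal Y$ define the same density, then the sampler is ergodic. In particular, it is ergodic whenever $\pi$ belongs to the family.*

The proof has three parts.

- While the chain waits at a point, refitting cannot appreciably lower the proposal density there. This controls waiting times and replaces containment (Appendix B).
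- Over $N$ steps, the likelihood is determined to accuracy $O(1/N)$ by $O(\sqrt N)$ integer running sums. Near ties between different densities are rare, so these sums nearly determine the kernel (Appendix C).
- The argument for Theorem 4.2 tolerates a small fraction of steps on which this description fails (Appendix D).

Under bounds on the weights, global optimization can be dispensed with.

**Example 3.** Suppose that the flow is regular, that $\pi\le Mq_\theta$ for all $\theta$, and that $X_0$ has bounded density with respect to $\Pi$. Fix a horizon $N$. At each step, run any optimizer on the approximate likelihood of Lemma C.2, with an initialization and random seed independent of the chain. The optimizer may stop early or at a poor local maximum. Conditionally on its randomness Corollary 4.3 applies, so averages of bounded functions have error $O(N^{-1/4}\sqrt{\log N})$ in probability.

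We also record an elementary fact about Algorithm 1 of Brofos et al. (2022), which takes gradient steps at uniformly chosen past states. Under their sufficient condition for containment, its learning rate need not decrease.

**Proposition 4.8.** *Suppose that $\Theta_n$ is a function of an optimizer state. At step $n$ this state is updated using independent random numbers and at most $k$ past states $X_i$, whose indices are drawn afresh and uniformly from $\{0,\dots,n\}$. If $M_n=\sup_x\pi(x)/q_{\Theta_n}(x)$ is bounded in probability, then the sampler is ergodic.*

The short proof is in Appendix A.

## 5 SHARPNESS OF THE TOLERANCE

The assumption $\eta_n\to0$ in Theorem 4.7 cannot be weakened to boundedness.

**Theorem 5.1.** *Let $\Pi$ be standard Gaussian on $\mathbb R^2$, and let $f(x)=\operatorname{sign}(x_2)$. There exist a regular flow satisfying $\pi\le e^2q_\theta$ for all $\theta$, a finite constant $\eta$, and a pseudo-likelihood sampler with $\eta_n\equiv\eta$ such that, from every starting point,*
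$$\liminf_N\frac1N\sum_{n=1}^N\mathbb Ef(X_n)>0=\Pi(f).$$

The kernels in this example share a Doeblin constant, and the average log-likelihood is always within $\eta/n$ of its maximum. The optimizer uses its remaining freedom to react to the current state. In doing so it both biases the chain and keeps the likelihood flat enough for that freedom to persist. Appendix E gives the construction.

## 6 CONCLUSION

For regular flows, maximizing the pseudo-likelihood with vanishing error gives a law of large numbers for every positive target density. Bounded error does not. More generally, for kernels with a common gap and a memory of subexponential volume, the asymptotic bias is controlled by the rate at which the adaptation erases information.

Theorem 4.7 is qualitative and concerns a single chain with nearly exact global optimization. It does not cover unbounded parameter sets, ReLU conditioners or interleaved local moves. We also leave open whether convergence in total variation holds along all times when the best-fitting density is not unique.

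## A Proofs Concerning Adaptations through a Memory

*Proof of Lemma 2.2.* By invariance,
$$\|g\|^2-\|Kg\|^2=\int\operatorname{Var}_{K(x,\cdot)}(g)\,\Pi(dx).$$
For $x\in C$, the variance equals $\min_a\int(g(y)-a)^2K(x,dy)$, which is at least $cV_C(g)$. ∎

**Lemma A.1.** *Let $K$ have gap $\gamma$ on $C$. Suppose that $|f|\le1$, $f=0$ off $C$, and $\Pi(f)=0$. Then, for $|t|\le1/3$ and $h\in L^2(\Pi)$,*
$$\|K(e^{tf}h)\|\le e^{4t^2/\gamma}\|h\|.$$

*Proof.* Let $g=e^{tf}h$, and let $g_C$ be its mean on $C$. By the Cauchy-Schwarz inequality,
$$|\Pi(fg^2)|=|\Pi(f(g-g_C)(g+g_C))|\le2V_C(g)^{1/2}\|g\|.$$
Since $e^{-2tf}\ge1-2tf$,
$$\|h\|^2\ge\|g\|^2-4|t|V_C(g)^{1/2}\|g\|\ge\|g\|^2-\gamma V_C(g)-\frac{4t^2}\gamma\|g\|^2.$$
Also $\|g\|^2\le e^{2/3}\|h\|^2\le2\|h\|^2$. Hence $\|Kg\|^2\le(1+8t^2/\gamma)\|h\|^2$. ∎

*Proof of Theorem 4.2.* We may assume $m(D)<\infty$. For $|t|\le1/3$, define operators on $L^2(\Pi\otimes m)$ by
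$$(\mathcal T_nh)(x,u)=\int K_{n,u}(x,dy)\,e^{tf_{n+1}(y)}\,h(y,\Psi_n(u,y)).$$
By Definition 4.1, replacing $h(y,u)$ by $h(y,\Psi_n(u,y))$ multiplies the norm by at most $e^{\lambda_n/2}$. The remaining operation acts separately for each $u$, so Lemma A.1 applies to it. Thus $\mathcal T_n$ has norm at most $e^{\lambda_n/2+4t^2/\gamma}$.

The initial density $p_0$ has $L^2$ norm at most $\sqrt B$. Iterated conditioning gives
$$\mathbb E\big[e^{t\sum_{n=1}^Nf_n(X_n)}\mathbf 1_D(U_N)\big]=\langle p_0,\mathcal T_0\cdots\mathcal T_{N-1}\mathbf 1_D\rangle\le\sqrt{B\,m(D)}\;e^{\frac12\sum_{n<N}\lambda_n+4Nt^2/\gamma}.$$
Markov's inequality with $t=\pm\gamma\varepsilon/8$ proves the first claim. The second follows from the Borel-Cantelli lemma. ∎

*Proof of Corollary 4.3.* Let $m$ be counting measure on $h\mathbb Z^p$ in the first case, and $h^{-p}$ times Lebesgue measure in the second. Translations preserve $m$, so $\lambda_n=0$. The sum $U_N$ lies in a set of measure at most $(1+2\tau N/h)^p$. This gives the inequality and the strong law.

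For ergodicity in mean, choose $|g_n|\le1$ with $G^n(g_n)-\Pi(g_n)=\|G^n-\Pi\|_{\rm TV}$. Apply the inequality to $f_n=(g_n-\Pi(g_n))/2$ and take expectations. ∎

*Proof of Corollary 4.4.* Take $U_n=\Theta_n$ and Lebesgue measure for $m$. The map $\theta\mapsto\theta+\alpha_nH(\theta,x)$ is injective, and its inverse has Lipschitz constant at most $(1-\kappa\alpha_n)^{-1}$. It therefore erases at most $-p\log(1-\kappa\alpha_n)\le2p\kappa\alpha_n$. Since $|\Theta_N|=O(N)$, Theorem 4.2 applies. ∎

*Proof of Proposition 4.8.* Fix $N<n$. Condition on $\mathcal F_{n-N}$ and on all the optimizer's random numbers and indices. Except on an event of probability at most $kN^2/(n-N)$, no index used before step $n$ exceeds $n-N$. The parameters $\Theta_{n-N},\dots,\Theta_{n-1}$ are then fixed by the conditioning.

Since $K_{\Theta_i}(x,\cdot)\ge\Pi/M_i$, the conditional law of $X_n$ is within $2\prod_{i=n-N}^{n-1}(1-1/M_i)$ of $\Pi$. Choose $M$ with $\Pr[M_i>M]\le\zeta$ for all $i$. With probability at least $1-2\zeta$, at least half of these $M_i$ are at most $M$. Hence
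$$\limsup_n\|G^n-\Pi\|_{\rm TV}\le4\zeta+2(1-1/M)^{N/2}.$$
Let $N\to\infty$ and then $\zeta\to0$. ∎

## B Proofs Concerning Waiting Times

In Appendices B to D the flow is regular, the sampler is that of Definition 4.6, and $\eta_n\le\bar\eta<\infty$. Put
$$\varphi=\bar q/\pi,\qquad b=\int\bar q,\qquad C_R=\{x:|x|\le R,\ R^{-1}\le\pi(x)\le R\}.$$
The sets $C_R$ increase to $\mathbb R^d$. On each of them, $v_\theta$ is bounded above and away from zero, uniformly in $\theta$.

Let $c_0=\int\min\{\pi,\min_\theta q_\theta\}>0$ and $c_1=c_0e^{-2\bar\eta}$. The inequality $\min\{s,t\}\ge\min\{1,s\}\min\{1,t\}$ gives
$$a_\theta(x)\ge c_0\min\{1,v_\theta(x)\}.\tag{4}$$

If the proposal at time $k\ge1$ is accepted, let $H_k$ be the length of the sojourn that begins at time $k$. Otherwise set $H_k=0$. Let $H_0$ be the length of the initial sojourn. By (4), $\mathbb EH_0\le h_0(x_0)$ for a function $h_0$ that is bounded on each $C_R$.

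**Lemma B.1.** *If $X_k=y$ is accepted at time $k$, then for every integer $s\ge0$,*
$$\Pr[H_k>s\mid\mathcal F_k]\le\big(1-c_1\min\{1,v_{\Theta_{k-1}}(y)\}\big)^s.$$

*Proof.* If the sojourn still continues at time $n\ge k$, then $L_n=L_{k-1}+(n-k+1)\ell(\cdot,y)$. Add the inequalities
$$L_n(\Theta_n)\ge L_n(\Theta_{k-1})-\bar\eta,\qquad L_{k-1}(\Theta_{k-1})\ge L_{k-1}(\Theta_n)-\bar\eta.$$
This gives $\ell(\Theta_n,y)\ge\ell(\Theta_{k-1},y)-2\bar\eta$. Now apply (4) at each step of the sojourn. ∎

**Lemma B.2.** *There are a constant $c_2$ and a function $h_1$, bounded on each $C_R$, such that for all $g\ge0$ and $N\ge1$,*
$$\mathbb E\sum_{n=0}^Ng(X_n)\le c_2N\,\Pi(g)+h_1(x_0)\big(g(x_0)+\Pi(g)\big).$$
*Both depend only on $\pi$, the flow and $\bar\eta$.*

*Proof.* We have $\sum_{n=0}^Ng(X_n)\le H_0g(x_0)+\sum_{k=1}^NH_kg(X_k)$. By Lemma B.1, a point $y$ accepted under the parameter $\theta$ has mean sojourn at most $c_1^{-1}\max\{1,1/v_\theta(y)\}$. Multiplying by the acceptance density in (1) gives
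$$\mathbb E\sum_{n=0}^Ng(X_n)\le h_0(x_0)g(x_0)+\frac1{c_1}\sum_{n=0}^{N-1}\mathbb E\int\big(1+\min\{\varphi(X_n),\varphi(y)\}\big)g(y)\,\Pi(dy).\tag{5}$$

Choose $a$ with $\int_{\{\varphi>a\}}\bar q\le c_1/2$, and take $g=\min\{\varphi,t\}\mathbf 1_{\{\varphi>a\}}$. Note that
$$\min\{\varphi(x),\varphi(y)\}\min\{\varphi(y),t\}\le\varphi(y)\min\{\varphi(x),t\}\le\varphi(y)(a+g(x)).$$
The integral in (5) is therefore at most $\frac{c_1}2(1+a+g(X_n))$. Since $g$ is bounded, we may rearrange (5) to obtain
$$\mathbb E\sum_{n=0}^Ng(X_n)\le2h_0(x_0)\varphi(x_0)+(1+a)N.$$
Letting $t\to\infty$ yields
$$\mathbb E\sum_{n<N}\varphi(X_n)\le2h_0(x_0)\varphi(x_0)+(1+2a)N.$$
For general $g$, bound the minimum in (5) by $\varphi(X_n)$ and insert this estimate. ∎

**Lemma B.3.** *If (3) holds, then*
$$\lim_{R\to\infty}\sup_n\Pr[X_n\notin C_R]=0,\qquad\lim_{R\to\infty}\limsup_N\frac1N\sum_{n=1}^N\mathbf 1\{X_n\notin C_R\}=0\quad\text{a.s.}$$

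*Proof.* By Lemma B.1, $\Pr[H_k>s\mid\mathcal F_{k-1}]\le w(s)$, where
$$w(s)=\sup_\theta\int q_\theta(y)\big(1-c_1\min\{1,v_\theta(y)\}\big)^s\,dy\le b(1-c_1)^s+\int\sup_\theta v_\theta(y)e^{-c_1sv_\theta(y)}\,\Pi(dy).$$
For fixed $y$, the values $v_\theta(y)$ are covered by at most $1+2\max_\theta|\ell(\theta,y)|$ intervals of the form $[a,ea]$. For each such interval, $\sum_{s\ge1}ea\,e^{-c_1sa}\le e/c_1$. Thus (3) implies $\sum_sw(s)<\infty$.

Suppose $x_0\in C_R$. Splitting according to the age of the current sojourn gives
$$\Pr[X_n\notin C_R]\le s\int_{C_R^c}\bar q+\sum_{t\ge s}w(t).$$
This proves the first claim.

For the second, put $w_j=2^jw(2^j)$. Since $w$ is non-increasing and summable, $\sum_jw_j<\infty$. Let $M_{ij}$ count the indices $1\le k\le2^i$ with $H_k>2^j$. We have $\Pr[M_{ii}>0]\le w_i$. Hence, almost surely, for all large $i$ we have $M_{ij}=0$ whenever $j\ge i$.

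For $j<i$, divide $\{1,\dots,2^i\}$ into blocks of length $2^j$. Each block contains at most one counted index. The indicator that it contains one has conditional mean at most $w_j$ given the history before the block, and is determined by the end of the next block. After centering, the odd and even blocks therefore form two martingale difference sequences. It follows that
$$M_{ij}\le2^{i-j}w_j+Z_{ij},\qquad(\mathbb EZ_{ij}^2)^{1/2}\le2(2^{i-j}w_j)^{1/2}.$$
The variable $Z_i=\sum_{j<i}2^{j+1-i}|Z_{ij}|$ has $L^2$ norm at most $4\sum_{j<i}2^{(j-i)/2}w_j^{1/2}$. These bounds are square-summable in $i$ by Young's convolution inequality, so $Z_i\to0$ almost surely.

The sojourns that begin in $[1,2^i]$ and last longer than $2^J$ have total length at most $\sum_{j\ge J}2^{j+1}M_{ij}$. Their upper asymptotic share of time is consequently at most $4\sum_{j\ge J}w_j$. By the martingale strong law for the proposals, shorter sojourns outside $C_R$ have upper share at most $2^J\int_{C_R^c}\bar q$. The initial sojourn is finite. Let $R\to\infty$ and then $J\to\infty$. ∎

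## C Proofs Concerning the Likelihood

Fix a set $W$ contained in some $C_R$, and define
$$\Delta(\theta,\theta')=\sup_{x\in W}\big(|v_\theta(x)-v_{\theta'}(x)|+|a_\theta(x)-a_{\theta'}(x)|\big).$$
This pseudometric vanishes when $q_\theta=q_{\theta'}$. It is continuous on $\mathcal Y^2$, because
$$|a_\theta(x)-a_{\theta'}(x)|\le|v_\theta(x)-v_{\theta'}(x)|+\int|q_\theta-q_{\theta'}|.$$
By (1), for $x,y\in W$,
$$K_\theta(x,dy)\le K_{\theta'}(x,dy)+\Delta(\theta,\theta')\big(\Pi(dy)+\delta_x(dy)\big).\tag{6}$$

Call time $n$ *$(\eta,\zeta)$-ambiguous* if $L_n$ has two $\eta$-maximizers $\theta,\theta'$ with $\Delta(\theta,\theta')\ge\zeta$.

**Lemma C.1.** *For each $\zeta>0$ there exist $r\in\mathbb N$ and $\eta\in(0,1]$, depending only on $\pi$, the flow, $W$ and $\zeta$, such that for all $n\ge r$,*
$$\Pr[n\text{ is }(\eta,\zeta)\text{-ambiguous}]\le\zeta+\frac2r\sum_{i=n-r}^{n-1}\Pr[X_i\notin W].$$

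*Proof.* If $\Delta(\theta,\theta')\ge\zeta$, then $\ell(\theta,\cdot)-\ell(\theta',\cdot)$ is not constant, since proportional probability densities are equal. Such pairs form a compact set. Hence there are $\rho>0$, bounded open cubes $O_1,\dots,O_J\subset\mathbb R^d$, and one coordinate direction for each cube, with the following property. For each such pair there is a cube throughout which the derivatives of $\ell(\theta,\cdot)$ and $\ell(\theta',\cdot)$, in that cube's direction, differ by at least $\rho$.

From any point of $W$ and under any parameter, an accepted move into $O_j$ has probability at least some $c>0$. Suppose that at least half of $X_{n-r},\dots,X_{n-1}$ lie in $W$. The probability that this happens and that some cube receives no accepted move during these $r$ steps is at most $J(1-c)^{r/2}$. Choose $r$ to make this at most $\zeta/2$. By Markov's inequality, the last term in the statement bounds the probability that fewer than half lie in $W$.

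It remains to bound the probability that $n$ is ambiguous and every cube has received an accepted move. Condition on $\mathcal F_{n-r}$ and fix one of the $2^r$ acceptance patterns. On the event that this pattern occurs, the accepted points $y_1,\dots,y_k$ have joint sub-probability density at most $\prod_i\bar q(y_i)$. Moreover,
$$L_n=S+\sum_{i=1}^km_i\,\ell(\cdot,y_i),$$
with a fixed function $S$ and fixed integers $m_i\ge1$. For some $i$ and $j$, the point $y_i$ lies in $O_j$, and two $\eta$-maximizers have derivatives at $y_i$ that differ by at least $\rho$ in the direction of $O_j$.

Fix $i$ and $j$. Let $t$ be that coordinate of $y_i$, ranging over a bounded interval $I$, and freeze all other variables. There are constants $c',\Lambda$, depending only on the flow and the cubes, such that every function
$$g_\theta(t)=L_n(\theta)/m_i+c't^2$$
is convex and $\Lambda$-Lipschitz on the unit neighborhood of $I$. The same holds for $g=\max_\theta g_\theta$.

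Take $\eta\le\rho/4$ and put $h=4\eta/\rho$. Suppose that $\theta,\theta'$ are $\eta$-maximizers at $t$, labeled so that $g_\theta'(t)-g_{\theta'}'(t)\ge\rho$. Using the tangent line of $g_\theta$ at $t$ to bound $g(t+h)$, and that of $g_{\theta'}$ to bound $g(t-h)$, we obtain
$$g(t+h)+g(t-h)-2g(t)\ge h\rho-2\eta=h\rho/2.$$
The left side is nonnegative throughout $I$. Its integral over $I$ telescopes to boundary terms and is at most $2\Lambda h^2$. The set of such $t$ therefore has length at most $16\Lambda\eta/\rho^2$, whatever $S$ is.

The envelope $\bar q$ is integrable and is bounded on the cubes. Integrating over the frozen variables and summing over $i$, $j$ and the patterns gives probability at most $C\eta$, with $C$ independent of the history. Choose $\eta$ so that $C\eta\le\zeta/2$. ∎

**Lemma C.2.** *There is a constant $C$, depending only on the flow, with the following property. For each $N\ge2$ there exist a set $B_N$, an integer $J\le C\sqrt N$, a map $T:\mathbb R^d\to\mathbb Z^J\cap[-N^4,N^4]^J$, and a bounded map $\psi:\mathcal Y\to\mathbb R^J$ such that*
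$$\int_{B_N^c}\bar q\le CN^{-2},\qquad|\ell(\theta,x)-\psi(\theta)\cdot T(x)|\le CN^{-2}\quad(\theta\in\mathcal Y,\ x\in B_N).$$
*Every bounded set lies in $B_N$ for all large $N$.*

Thus, as long as the states stay in $B_N$, the approximate likelihood $L_0+\psi\cdot\sum_{i=1}^nT(X_i)$ is uniformly within $C/N$ of $L_n$ for all $n\le N$.

*Proof.* Enclose $\mathcal Y$ in a closed cube. Let $E(x)$ be the maximum over this cube of the absolute values of all $\theta$-derivatives of $\ell(\theta,x)$ of orders $0,\dots,8p$. Regularity gives $\int E\bar q<\infty$, and $E$ is locally bounded. Take $B_N=\{E\le N^2\}$. Markov's inequality gives the first estimate.

Divide the cube into $\lceil N^{1/(2p)}\rceil^p$ equal subcubes. On each, replace $\ell(\cdot,x)$ by its Taylor polynomial of degree $8p-1$ about the center. For $x\in B_N$, the error is $O(N^2N^{-8p/(2p)})=O(N^{-2})$, and the coefficients are at most $N^2$ in absolute value. Rounding the coefficients to multiples of $N^{-2}$ adds an error $O(N^{-2})$.

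Let $T(x)$ list the rounded coefficients multiplied by $N^2$, and set $T=0$ off $B_N$. Let $\psi$ list the corresponding monomials, multiplied by $N^{-2}$ and by the indicators of their subcubes. ∎

## D Proofs Concerning Pseudo-Likelihood Adaptations

Fix $R_0$ with $\Pi(C_{R_0})>0$. Call $f$ *admissible* if $|f|\le1$, $f=0$ off $C_{R_0}$, and $\Pi(f)=0$. By (1) and Lemma 2.2, the kernels $K_\theta$ have a common gap $\gamma$ on $C_{R_0}$.

**Proposition D.1.** *For every $\varepsilon\in(0,1)$ there exist a set $W\supset C_{R_0}$, an integer $N\ge1/\varepsilon$ and $\eta>0$ with the following property. If $x_0\in W$ and all tolerances are at most $\eta$, then for every $L_0$ and all admissible $f_1,\dots,f_N$,*
$$\Pr\left[\Big|\sum_{n=1}^Nf_n(X_n)\Big|\ge\varepsilon N\right]\le\varepsilon.$$

*Proof.* We choose a large number $A$ first, then $W$, $r$ and $\eta$, and finally $N$.

*Step 1: definitions.* Let $A\ge\max\{b,\sup_{C_{R_0}}\varphi\}$; note that $b\ge1$. Choose $R\ge R_0$ with $\Pi(C_R^c)\le1/A$, and set $W=C_R\cap\{\varphi\le A\}$. Then $W\supset C_{R_0}$ and $\Pi(W^c)\le(1+b)/A$.

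Take $r$ and $\eta$ from Lemma C.1 with $\zeta=1/A$. Take $T$ and $\psi$ from Lemma C.2, and put $U_n=\sum_{i=1}^nT(X_i)$. The sum $U_N$ lies in a deterministic set $D\subset\mathbb Z^J$ with
$$\log|D|\le J\log(2N^5+1)=O(\sqrt N\log N).\tag{7}$$
For each $u\in\mathbb Z^J$, choose $F(u)\in\mathcal Y$ at which $L_0+\psi\cdot u$ is within $1/N$ of its supremum.

Let $W'=W\setminus\{x_0\}$. Call step $n\in\{0,\dots,N-1\}$ *good* if
$$X_n\in W',\qquad X_{n+1}\in W',\qquad\Delta(\Theta_n,F(U_n))<1/A,$$
and *bad* otherwise.

*Step 2: few steps are bad.* For large $N$ we have $W\subset B_N$. With probability $1-O(1/N)$, all $N$ proposals also lie in $B_N$. On this event $F(U_n)$ is an $O(1/N)$-maximizer of $L_n$, and hence an $\eta$-maximizer once $N$ is large. So is $\Theta_n$. A bad step then has an endpoint outside $W'$ or occurs at an $(\eta,1/A)$-ambiguous time.

Apply Lemma B.2 with $\bar\eta=1$ to the indicator of the complement of $W'$. The expected number of times $n\le N$ spent outside $W'$ is at most $c_2(1+b)N/A+2\sup_Wh_1$. By Lemma C.1, the expected number of ambiguous times $n<N$ is at most twice this quantity plus $r+N/A$.

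For $N$ large depending on $A$, the expected number of bad steps is therefore at most $c_3N/A$, where $c_3$ does not depend on $A$, $x_0$ or $L_0$. Hence
$$\Pr[\text{more than }N/\sqrt A\text{ steps are bad}]\le c_3/\sqrt A.\tag{8}$$

*Step 3: domination by kernels that depend only on the sums.* Fix $I\subset\{0,\dots,N-1\}$ with $|I|\le N/\sqrt A$. Define nonnegative kernels
$$Q_{n,u}(x,dy)=\begin{cases}\delta_x(dy)+\bar q(y)\,dy,&n\in I,\\[2pt]\mathbf 1_{W'}(x)\mathbf 1_{W'}(y)\big[K_{F(u)}(x,dy)+A^{-1}\Pi(dy)+A^{-1}\delta_x(dy)\big],&n\notin I.\end{cases}$$
For $|t|\le1/3$, put
$$(\mathcal T_nh)(x,u)=\int Q_{n,u}(x,dy)\,e^{tf_{n+1}(y)}\,h(y,u+T(y)).$$
By (1) and (6), for every $h\ge0$,
$$\mathbb E\big[\mathbf 1\{n\in I\text{ or }n\text{ is good}\}\,e^{tf_{n+1}(X_{n+1})}h(X_{n+1},U_{n+1})\mid\mathcal F_n\big]\le(\mathcal T_nh)(X_n,U_n).$$
Iterating gives
$$\mathbb E\big[e^{t\sum_{n=1}^Nf_n(X_n)};\ \text{all bad steps lie in }I\big]\le(\mathcal T_0\cdots\mathcal T_{N-1}\mathbf 1_D)(x_0,0).\tag{9}$$

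*Step 4: operator norms.* Use the reference measure
$$\nu(dx)=\max\{\pi(x),\bar q(x)/A\}\,dx+\delta_{x_0}(dx).$$
It has mass at most $3$, agrees with $\Pi$ on $W'$, and satisfies $\bar q(y)\,dy\le A\nu(dy)$. We take norms in $L^2(\nu\otimes\text{counting measure})$. In this space the substitution $h(y,u)\mapsto h(y,u+T(y))$ is an isometry.

For $n\in I$, the norm of $\mathcal T_n$ is at most $(1+3A)e^{|t|}\le8A$. For $n\notin I$, Lemma A.1, applied for each $u$, bounds it by
$$e^{4t^2/\gamma}+2e^{|t|}/A\le e^{4t^2/\gamma+4/A}.$$
The point $(x_0,0)$ has mass one, so the value of a function there is bounded by its norm. The right side of (9) is thus at most
$$\sqrt{3|D|}\,(8A)^{N/\sqrt A}\,e^{N(4t^2/\gamma+4/A)}.$$

*Step 5: conclusion.* There are at most $(e\sqrt A)^{N/\sqrt A}$ choices of $I$. Sum over them, apply Markov's inequality with $t=\pm\gamma\varepsilon/8$, and add (8). The probability in the statement is at most
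$$\frac{c_3}{\sqrt A}+2\sqrt{3|D|}\,\exp\left(N\Big[\frac{\log(8eA^{3/2})}{\sqrt A}+\frac4A-\frac{\gamma\varepsilon^2}{16}\Big]\right).$$
Neither $c_3$ nor $\gamma$ depends on $A$. Choose $A$ so that the first term is at most $\varepsilon/2$ and the bracket is negative. By (7), the second term then tends to zero as $N\to\infty$. ∎

**Corollary D.2.** *If $\eta_n\to0$, then $n^{-1}\sum_{i=1}^nf_i(X_i)\to0$ almost surely for every deterministic sequence of admissible functions.*

*Proof.* Take $W,N,\eta$ from Proposition D.1, and choose $n_0$ with $\eta_n\le\eta$ for $n\ge n_0$. Let $s_1$ be the first visit to $W$ at or after $n_0$. Let $s_{j+1}$ be the first visit to $W$ at or after $s_j+N$. Set
$$Z_j=\Big|\sum_{i=s_j+1}^{s_j+N}f_i(X_i)\Big|,$$
with $Z_j=0$ if $s_j=\infty$.

Given $\mathcal F_{s_j}$, the process after time $s_j$ is a pseudo-likelihood sampler with initial objective $L_{s_j}$. Proposition D.1 therefore gives $\mathbb E[Z_j\mid\mathcal F_{s_j}]\le2\varepsilon N$. The $Z_j$ are bounded, so the martingale strong law bounds their upper limiting average by $2\varepsilon N$.

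At most $n/N+1$ windows begin by time $n$. A time after $n_0$ that is covered by no window either equals some $s_j$ or has $X_i\notin W$, in which case $f_i(X_i)=0$. Hence
$$\limsup_n\Big|\frac1n\sum_{i=1}^nf_i(X_i)\Big|\le2\varepsilon+\frac1N\le3\varepsilon\quad\text{a.s.}$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.7.* Let $|f_n|\le1$ and write $C=C_{R_0}$. The functions $g_n=\frac12(f_n-\Pi(f_n\mid C))\mathbf 1_C$ are admissible, and
$$|f_n-\Pi(f_n)-2g_n|\le2\Pi(C^c)+2\cdot\mathbf 1_{C^c}.\tag{10}$$

*Part 1.* Corollary D.2, bounded convergence and Lemma B.2 give
$$\limsup_N\mathbb E\Big|\frac1N\sum_{n=1}^N\big(f_n(X_n)-\Pi(f_n)\big)\Big|\le2(1+c_2)\Pi(C^c).$$
The right side tends to zero as $R_0\to\infty$. Choosing $f_n$ to attain $\|G^n-\Pi\|_{\rm TV}$ proves ergodicity in mean. Choosing $f_n=f$ proves convergence in $L^1$ for bounded $f$. For integrable $f$, truncate and apply Lemma B.2 to $|f|\mathbf 1_{\{|f|>M\}}$.

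*Part 2.* Combine (10) with Corollary D.2 and the second assertion of Lemma B.3.

*Part 3.* By (3), the maximum and minimum of $\ell(\theta,\cdot)$ over any closed ball in $\mathcal Y$ are $\Pi$-integrable. Their difference tends to zero in $L^1(\Pi)$ as the ball shrinks to its center. Applying Part 1 to these functions on a finite cover shows that
$$\sup_{\theta\in\mathcal Y}\big|L_n(\theta)/n-\Pi(\ell(\theta,\cdot))\big|\to0\quad\text{in probability}.$$
The limit is continuous in $\theta$. Hence $\Theta_n$ approaches its set of maximizers in probability.

Let $q_*$, $v_*$ and $K_*$ correspond to their common density. By (1),
$$\|K_\theta(x,\cdot)-K_*(x,\cdot)\|_{\rm TV}\le2|v_\theta(x)-v_*(x)|+2\int|q_\theta-q_*|.$$
At $\theta=\Theta_n$, the right side tends to zero in probability, uniformly on each $C_R$. The first assertion of Lemma B.3 then gives $\|G^{n+1}-G^nK_*\|_{\rm TV}\to0$. Consequently, for every fixed $k$,
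$$\|G^{n+k}-G^nK_*^k\|_{\rm TV}\to0.\tag{11}$$

Put $e_k(x)=\|K_*^k(x,\cdot)-\Pi\|_{\rm TV}$. The kernel $K_*$ has a strictly positive density component, so it is $\Pi$-irreducible and aperiodic. For such a $\Pi$-invariant kernel, $e_k\to0$ at $\Pi$-almost every point (Tierney, 1994, Theorem 1). Thus $\Pi(e_k)\to0$. For $x\in C_R$, equation (1) gives
$$e_{k+1}(x)\le\big(1-\inf_{C_R}a_*\big)e_k(x)+\big(\sup_{C_R}v_*\big)\Pi(e_k).$$
The infimum is positive by (4), so $e_k\to0$ uniformly on $C_R$. By (11),
$$\limsup_n\|G^n-\Pi\|_{\rm TV}\le\sup_{C_R}e_k+2\sup_n\Pr[X_n\notin C_R].$$
Let $k\to\infty$ and then $R\to\infty$.

Finally, suppose that $\pi$ belongs to the family. Then (3) follows from regularity, and Gibbs' inequality shows that every maximizer has density $\pi$. ∎

## E Proofs Concerning Sharpness

*Proof of Theorem 5.1.* Let $\Phi$ be the standard normal distribution function. Let $T(x)=(\cos\alpha,\sin\alpha)$, where $\alpha$ is the fraction $\Phi(x_1)$ of a full turn. Under $\Pi$, the vector $T$ is uniform on the unit circle and independent of $x_2$. Take $\mathcal Y$ to be the unit circle and set
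$$q_\theta(x)=\pi(x)e^{\theta\cdot T(x)}/z.$$
The normalizer $z\le e$ does not depend on $\theta$. This family is regular, and it is obtained from a Gaussian by a smooth increasing transformation of the first coordinate. We have $v_\theta\ge e^{-2}$, so $K_\theta(x,\cdot)\ge e^{-2}\Pi$.

Take $L_0=0$ and $S_n=\sum_{i=1}^nT(X_i)$. The $\eta$-maximizers of $L_n$ form the set $\mathcal A(S_n)$, where
$$\mathcal A(S)=\{\theta\in\mathcal Y:\theta\cdot S\ge|S|-\eta\}.$$
Below, $\eta\ge4$, and the positive constants $c,C$ do not depend on $\eta$.

On bounded mean-zero functions, define $\mathcal G_\theta=\sum_{k\ge1}K_\theta^k$. The minorization makes this operator bounded in the supremum norm, uniformly in $\theta$. Since $K_\theta$ is Lipschitz in $\theta$ in operator norm, the resolvent identity shows that $\mathcal G_\theta$ is too. Put
$$r_S=f-\frac2\eta S\cdot T,\qquad h_{\theta,S}=\mathcal G_\theta r_S,\qquad h_S^*(x)=\max_{\theta\in\mathcal A(S)}h_{\theta,S}(x).$$
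Then $\Pi(h_{\theta,S})=0$ and $h_{\theta,S}=K_\theta(r_S+h_{\theta,S})$. The sampler chooses $\Theta_n$ as a measurable maximizer of $\theta\mapsto h_{\theta,S_n}(X_n)$ over $\mathcal A(S_n)$.

*Step 1: $h_S^*$ changes slowly with $S$.* For $S\ne0$, the set $\mathcal A(S)$ is the arc centered at $S/|S|$ with half-angle $\arccos\max\{-1,1-\eta/|S|\}$. Let $|S'-S|\le1$.

- If $|S|\le\eta/2-1$, both sets are the whole circle.
- If $\eta/2-1\le|S|\le2\eta$, their Hausdorff distance is at most $C\eta^{-1/2}$, because $\arccos$ is $\frac12$-Hölder.
- If $|S|\ge2\eta$, both the center and the half-angle change by at most $C/|S|$.

We also have
$$|h_{\theta,S}-h_{\theta',S'}|\le C(1+|S|/\eta)|\theta-\theta'|+C/\eta.$$
In all three cases, therefore,
$$\sup_x|h_{S'}^*(x)-h_S^*(x)|\le C\eta^{-1/2}.\tag{12}$$

*Step 2: the choice of $\theta$ always matters.* The rejection probability is a strictly decreasing function $\rho$ of $s=\theta\cdot T(x)$. On functions odd in $x_2$, the kernel acts as multiplication by $\rho$. Hence $\mathcal G_\theta f=f\rho/(1-\rho)$. The function $\mathcal G_\theta(S\cdot T)$ depends only on $x_1$. Rotation and reflection symmetry now give
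$$\Pi(h_{\theta,S}\,fT)=\kappa\theta,\qquad\Pi(h_{\theta,S}\,T)=-\frac2\eta\big[\sigma_2I+(\sigma_1-\sigma_2)\theta\theta^\top\big]S.\tag{13}$$
Here $\kappa<0$, because $\rho/(1-\rho)$ is strictly decreasing. The other constants, computed at $\theta=(1,0)$, are
$$\sigma_1=\sum_{k\ge1}\Pi(\cos\alpha\;K_\theta^k\cos\alpha),\qquad\sigma_2=\sum_{k\ge1}\Pi(\sin\alpha\;K_\theta^k\sin\alpha).$$

We claim that $\sigma_1>\sigma_2$. Reflection symmetry gives $K_\theta^k\sin\alpha=\rho^k\sin\alpha$. Write $K_\theta^k\cos\alpha=g_k(\cos\alpha)$ and $v(s)=e^s/z$, and let $\xi$ be the cosine of a uniform angle. Then $g_0(s)=s$ and
$$g_{k+1}(s)=g_k(s)+\mathbb E\big[\min\{v(s),v(\xi)\}(g_k(\xi)-g_k(s))\big].$$
Differentiating,
$$g_{k+1}'(s)=\rho(s)g_k'(s)+v'(s)\,\mathbb E\big[(g_k(\xi)-g_k(s))\mathbf 1_{\{\xi>s\}}\big].$$
By induction, $g_k'>\rho^k$ on $(-1,1)$ for every $k\ge1$. Integration by parts in $\alpha$ gives
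$$\Pi(\cos\alpha\;g_k(\cos\alpha))=\Pi(\sin^2\!\alpha\;g_k'(\cos\alpha))>\Pi(\rho^k\sin^2\!\alpha),$$
which proves the claim.

If $\theta$ and $\theta'$ are separated by an angle $\beta\le1$, the matrix $\theta\theta^\top-\theta'\theta'^\top$ has eigenvalues $\pm\sin\beta$. Thus (13) implies
$$\Pi(|h_{\theta',S}-h_{\theta,S}|)\ge c\beta(1+|S|/\eta).$$
For every $\theta\in\mathcal A(S)$, the arc contains a point $\theta'$ at angle $\beta=\min\{1,\sqrt{\eta/|S|}\}$ from $\theta$. For this angle, $\beta(1+|S|/\eta)\ge1$. Both functions have mean zero, so
$$\Pi(h_S^*-h_{\theta,S})\ge\Pi\big((h_{\theta',S}-h_{\theta,S})_+\big)\ge c/2.\tag{14}$$

*Step 3: a positive drift.* Let $\mathcal V(x,S)=h_S^*(x)-|S|^2/\eta$. Write $S=S_n$ and $\theta=\Theta_n$, so that $h_S^*(X_n)=h_{\theta,S}(X_n)$. We have
$$|S_{n+1}|^2-|S|^2=2S\cdot T(X_{n+1})+1.$$
Using (12) and then $h_{\theta,S}=K_\theta(r_S+h_{\theta,S})$,
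$$\begin{aligned}\mathbb E\big[f(X_{n+1})+\mathcal V(X_{n+1},S_{n+1})\mid\mathcal F_n\big]-\mathcal V(X_n,S_n)&\ge K_\theta(r_S+h_S^*)(X_n)-h_{\theta,S}(X_n)-C\eta^{-1/2}\\&=K_\theta(h_S^*-h_{\theta,S})(X_n)-C\eta^{-1/2}\\&\ge e^{-2}c/2-C\eta^{-1/2}.\end{aligned}$$
The last line uses $h_S^*\ge h_{\theta,S}$, the minorization and (14).

Fix $\eta$ so large that the final expression is a positive constant $c_*$. The function $\mathcal V$ is bounded above, because $h_S^*\le C(1+|S|/\eta)$. Summing over $n$ gives
$$\sum_{n=1}^N\mathbb Ef(X_n)\ge c_*N+\mathcal V(x_0,0)-\sup\mathcal V.$$
Dividing by $N$ proves the theorem. ∎
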